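# How Many Domains Make Discrete Latent Models Learnable in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several domains are usually valued because they make latent variables identifiable. We show that they also govern the computational cost of learning. We consider $N$ binary observations that are conditionally independent given $D$ binary latent variables, with a mechanism shared by $K$ domains. Suppose that a well-conditioned linear recombination of the domains leaves at most $\ell$ latent states in each. Then, for every mechanism, the observed distributions can be learned in time $N^{O(\ell)}$ times a polynomial. The parameters can be recovered at a similar cost if no state is negligible and the mechanism stays robustly injective after any $\ell$ observations are deleted. For independent latent variables, $2^D$ random domains give $\ell=1$, and suitable smaller collections give $\ell=2^D/K$. Conversely, however $o(2^D)$ domains are chosen, provided that all state probabilities are at least $2^{-O(D)}$, no statistical query algorithm learns the distributions for all mechanisms at a cost polynomial in $N$, $2^D$ and the inverse accuracy. For such algorithms, the threshold is therefore of order $2^D$ domains.

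## 1 Introduction

Representation learning seeks the hidden variables that explain observed data. For continuous variables, a change in the latent distribution across domains can make these variables identifiable (Hyvärinen et al., 2019; Khemakhem et al., 2020). Discrete latent variables have their own identifiability theory (Allman et al., 2009; Zhang et al., 2026), and multi-domain methods for them are emerging (Garg et al., 2026).

Our starting point is *Learning Discrete Latent Models from Discrete Observations*, cited as LDLM. It lets each observation depend arbitrarily on all $D$ latent bits. Using the uniqueness theorem of Sidiropoulos & Bro (2000), it obtains identifiability when $N\ge2^D$ and $N+K\ge2^{D+1}$. It fits the model by maximum likelihood with random restarts. This leaves open whether domains help an efficient algorithm to find the model, and how many are needed.

The difficulty is that each domain is a mixture of $r=2^D$ product distributions. The general algorithms for such mixtures have running times with exponent $O(r^3)$ (Feldman et al., 2008) or $O(r^2)$ (Chen & Moitra, 2019). Gordon et al. (2024) recover the parameters in time $(1/\zeta)^{O(r)}$, given $2r-1$ observations that each separate all states by $\zeta$. These bounds are doubly exponential in $D$, although the mechanism has only $N2^D$ parameters. Spectral methods are polynomial, but must be supplied with several conditionally independent, well-conditioned views (Anandkumar et al., 2012), and the domain label is only one view. Lee et al. (2013) and Kanamori et al. (2026) exploit several mixtures of the same components, under additional conditions on those components.

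We prove three results.

1. **Learning.** If the latent distributions of the domains form a well-conditioned matrix of rank $r$, the observed distributions can be learned in polynomial time for every mechanism. With fewer domains, the exponent is $O(\ell)$, where $\ell$ is a sparsity parameter of that matrix (Theorem 1).
2. **Recovery.** If no state is negligible and the mechanism stays robustly injective after any $\ell$ observations are deleted, the parameters can be recovered with exponent $O(\ell)$. Independent latent bits can then be separated, under a mild condition on their probabilities (Theorems 2 and 3).
3. **Hardness.** For every choice of $K\le r/16$ domains with positive state probabilities, statistical query algorithms need exponent $\Omega((r/K)^{1/3})$ to learn the distributions for all mechanisms to small error (Theorem 4).

As an illustration, let the latent variables be independent diseases and the domains be hospitals. Given enough sufficiently different hospitals, only the diseases whose prevalence is the same everywhere enter the exponent.

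Our algorithm represents a prefix of the observations by its predictions of the future (Jaeger, 2000; Littman et al., 2001). It turns failures into new tests, as in Angluin (1987), and measures progress by a determinant, as in Awerbuch & Kleinberg (2008). The closest algorithms are those of Kakade et al. (2023) and Liu & Moitra (2024). The latter also prevents errors from compounding by optimizing at inference time. Both require samples conditioned on chosen prefixes. We use ordinary samples, and obtain the missing tests from the dual of a least-norm problem.

## 2 Problem Statement

### Model setting

- The observations are $\mathbf X\in\{0,1\}^N$. The latent vector $\mathbf Z\in\{0,1\}^D$ has $r=2^D$ states.
- The *design* is the unknown $K\times r$ matrix $W_{uz}=P(\mathbf Z=z\mid u)$. Its rows are denoted by $W_u$.
- The *mechanism* consists of the unknown vectors $\mu_i\in[-1,1]^r$, where $\mu_i(z)=\mathbb E[(-1)^{X_i}\mid \mathbf Z=z]$.

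**Assumption 1.** The observations are conditionally independent given $\mathbf Z$, and the mechanism does not depend on the domain. Thus domain $u$ has distribution
$$P_u(x)=\sum_z W_{uz}\prod_{i=1}^N\frac{1+(-1)^{x_i}\mu_i(z)}2 .$$

The learner can draw independent samples from each $P_u$.

**Definition 1 (Learning).** An algorithm *learns the distributions to accuracy $\varepsilon$* if, for each $u$, it outputs procedures that evaluate and sample a distribution $\hat P_u$ with $d_{\rm TV}(\hat P_u,P_u)\le\varepsilon$. The distribution $\hat P_u$ need not be a mixture with $r$ components.

**Definition 2 (Statistical queries; Kearns, 1998).** A query consists of a domain $u$ and a function $g:\{0,1\}^N\to[-1,1]$. Its answer is any number within $\tau$ of $\mathbb E_ug$. An algorithm making at most $n_q$ queries has *cost* $n_q/\tau^2$.

Time is measured in real arithmetic, with standard matrix factorizations available. Our time bounds also cover each call to an output procedure. The algorithms know the numerical bounds in the assumptions.

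We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\mu_S(z)=\prod_{i\in S}\mu_i(z)$. The entrywise product is $\odot$, and $A^+$ is the pseudoinverse of $A$. Unmarked norms are Euclidean or operator norms.

## 3 Learning with Flexible Mapping

We first place no restriction on the mechanism. Our only condition concerns how finely contrasts between domains resolve the latent states.

**Assumption 2.** There is an invertible $K\times K$ matrix $F$, with $\|F\|\|F^{-1}\|\le\Gamma$, such that each row of $FW$ has at most $\ell$ nonzero entries.

The learner does not know $F$.

**Lemma 1.** *Assumption 2 holds with $\Gamma=\sqrt K/\sigma$ if either of the following matrices $V$ satisfies $\|Vc\|\ge\sigma\|c\|$ for all $c$, where $0<\sigma\le1$:*

1. *a matrix obtained by deleting $\ell-1$ columns of $W$;*
2. *the matrix of cell probabilities for a partition of the states into cells of size at most $\ell$, where the law of $\mathbf Z$ given its cell is the same in every domain.*

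*Proof.* Form $F$ by stacking $V^+$ on an orthonormal basis of the orthogonal complement of the range of $V$. Since $\|V\|\le\sqrt K$, the singular values of $F$ lie in $[K^{-1/2},\sigma^{-1}]$. Moreover $FV=\binom I0$, which gives the sparsity in both cases. ∎

In particular, a design of full column rank has $\ell=1$.

**Theorem 1.** *Under Assumptions 1 and 2, the distributions can be learned to accuracy $\varepsilon$, with probability at least $1-\delta$, using time and samples*
$$(2N)^{O(\ell)}\operatorname{poly}\big(K,\Gamma,1/\varepsilon,\log(1/\delta)\big).$$
*The algorithm can be run with statistical queries, at a cost obeying the same bound.*

Components may coincide, be linearly dependent, or differ only slightly in each of many observations.

### 3.1 With Further Independence Condition

**Assumption 3.** The latent bits are independent in each domain, with $P(Z_j=1\mid u)=\gamma_{uj}$.

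As in Kong et al. (2022), we allow some latent variables to be invariant. In a *random design with $D_0$ static bits*, the probabilities of $D_0$ bits are drawn once and shared by all domains. The remaining probabilities are drawn separately for each domain. All draws are independent and have densities bounded by $\phi$ on $[0,1]$. This includes random perturbations of any prescribed probabilities.

**Lemma 2.** *Consider such a design with $K\ge2^{D-D_0}$, and put $w_0=\big(\delta/(3Kr^2(3\phi)^D)\big)^2$. With probability at least $1-\delta$:*

- *Assumption 2 holds with $\ell=2^{D_0}$ and $\Gamma=r\sqrt K/w_0$;*
- *all entries of $W$ are at least $w_0$, and any two entries of its first row differ by at least $w_0$.*

Fix $\phi$ and $\delta$. On this event, $K=2^{D-D_0}$ domains suffice to learn the distributions in time
$$(2N)^{O(r/K)}\operatorname{poly}(r,1/\varepsilon),\tag{1}$$
simultaneously for all mechanisms.

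## 4 Efficient Identification

Recovering the parameters requires a condition on the mechanism. If $\sum_zc_zP(\mathbf X=\cdot\mid z)=0$ for some $c\neq0$, then adding a small multiple of $c$ to a positive row of $W$ leaves the data unchanged. Injectivity is therefore necessary for unconstrained positive designs. We ask for injectivity with $\ell$ observations to spare.

**Assumption 4.** We have $N\ge\ell$, and there are $\kappa,w_0\in(0,1]$ such that:

1. every column of $W$ has an entry at least $w_0$;
2. for every set $J$ of $\ell$ observations and every $c\in\mathbb R^r$,
$$\Big\|\sum_zc_zP(\mathbf X_{-J}=\cdot\mid z)\Big\|_1\ge\kappa\|c\|.$$

**Theorem 2.** *Under Assumptions 1, 2 and 4, an algorithm finds $r$ and estimates all $W_{uz}$ and $\mu_i(z)$ within $\varepsilon$, up to a common permutation of the states. It succeeds with probability at least $1-\delta$ and uses time and samples*
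$$(2N/\kappa)^{O(\ell)}\operatorname{poly}(K,\Gamma,1/w_0,1/\varepsilon,1/\delta).$$
*In particular, the parameters are identifiable among models satisfying these assumptions.*

For a design of full column rank, one spare observation suffices. No split of the observations into separate views is required.

The counts in Theorem 4 of LDLM arise as a special case. Its uniqueness argument presupposes maximal Kruskal ranks, so suppose that each $\mu_i$ takes $r$ distinct values and that $W$ has rank $\min(K,r)$ and no zero column. Any $r-1$ observations are then injective. Indeed, if we assign a different observation $i(z')$ to each $z'\ne z$, the function $\prod_{z'\ne z}((-1)^{X_{i(z')}}-\mu_{i(z')}(z'))$ has nonzero mean only in state $z$. Hence Assumption 4 holds, with some $\kappa,w_0>0$, whenever
$$N\ge r-1+\ell .$$
Lemma 1 gives $\ell=r-\min(K,r)+1$, which yields exactly $N\ge r$ and $N+K\ge2r$. For the designs in (1), the requirement drops to $N\ge r-1+r/K$.

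### 4.1 With Further Independence Condition

Theorem 2 gives an unordered list of states. Independence lets us recover the bits as well.

**Assumption 5.** All entries of $W$ are at least $w_0$, and any two columns differ by at least $w_0$ in some entry.

**Theorem 3.** *Under Assumptions 1–5, with the guarantees of Theorem 2, the recovered states can be labeled by their true vectors in $\{0,1\}^D$, up to permuting and flipping the $D$ bits.*

The marginals $P(Z_j\mid u)$ follow by summation. By Lemma 2, random designs with $K\ge2^{D-D_0}$ meet all the conditions on $W$ with probability at least $1-\delta$.

## 5 Hardness with Fewer Domains

Single-domain lower bounds choose the mixing weights so as to conceal a parity (Blum et al., 1994; Chen & Moitra, 2019). One might hope that a few well-chosen domains would expose any such structure. The next theorem shows that they cannot.

Let $b(W)$ be the largest value, over the domains, of the total probability of the $r/2$ least likely states in that domain.

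**Theorem 4.** *Fix any design $W$ with positive entries, and let $2\le k\le N$. Suppose that either*

1. *$k2^k\le r/K$ and $\varepsilon<b(W)/4$; or*
2. *$k$ is a power of two, $2k^3\le r/K$ and $\varepsilon<\beta_kb(W)/4$, where $\beta_k>0$ depends only on $k$.*

*Any statistical query algorithm that, for every mechanism, learns the distributions to accuracy $\varepsilon$ with probability at least $1/2$ has cost at least $\frac12\binom Nk-1$. This holds even if it knows $W$.*

**Corollary 1.**

1. *Let $K\le r/16$ be a power of two. For every fixed positive design and all sufficiently small fixed $\varepsilon$, the statistical query cost is $\Omega(N^{k})$ as $N\to\infty$, with $k\ge\frac13(r/K)^{1/3}$. Some positive designs with independent bits attain cost $N^{O(r/K)}$.*
2. *Consider sequences of designs whose entries are at least $r^{-O(1)}$. If $K=o(r)$, no statistical query algorithm learns the distributions for all mechanisms at cost $\operatorname{poly}(N,r,1/\varepsilon)$. If $cr\le K\le r$ for a constant $c>0$, some such designs, with independent bits, admit polynomial time and cost.*

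*Proof.* The upper bounds follow from Theorem 1 and Lemma 2 with $D_0=\lceil\log_2(r/K)\rceil$. For the first lower bound, take the largest $k$ allowed in case 2 of Theorem 4. For the second, take the largest $k$ allowed in case 1, together with $N=r$ and $\varepsilon=b(W)/5$. Then $k\to\infty$ and $k\le\log_2r$, so $\binom Nk=r^{\omega(1)}$. ∎

## 6 Discussion

Under Assumption 1, the results can be summarized as follows.

1. Assumption 2: the distributions are learnable with exponent $O(\ell)$ for every mechanism.
2. Assumptions 2 and 4: the states and parameters are recoverable with exponent $O(\ell)$.
3. Assumptions 2–5: so are the individual latent bits.
4. Best positive design with $K\le r/16$ domains: the statistical query exponent at small error is $(r/K)^{\Theta(1)}$.

Our polynomials have large degree, and we make no claim about practical speed. They are polynomial in the size $N2^D$ of the mechanism, and hence exponential in $D$. The lower bound concerns statistical queries and distribution learning. Its hard mechanisms depend on the design and need not satisfy Assumption 4. The exact power of $r/K$ remains open.

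## A Appendix

### A.1 Background Knowledge

Let $G=\mathbb Z_2^h$ with $h\ge1$. Its $r$-fold join $G^{*r}$ consists of the tuples $(\theta_z,g_z)_{z=1}^r$, where $\theta$ is a probability vector, $g_z\in G$, and $g_z$ is disregarded when $\theta_z=0$. The group acts by translating all $g_z$ together. The join is $(r-2)$-connected. We use the following form of the Borsuk–Ulam theorem.

**Fact (Özaydin, 1987; Volovikov, 1996).** *Let $f_1,\dots,f_{r-1}:G^{*r}\to\mathbb R$ be continuous. If $f_j(g\cdot x)=\psi_j(g)f_j(x)$ for nontrivial characters $\psi_j:G\to\{\pm1\}$, then the $f_j$ have a common zero.*

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

**Step 1: low-order moments control sparse signed mixtures.** Write $\hat f(S)=\sum_xf(x)\chi_S(x)$. The following is a homogeneous counterpart of the robust identifiability lemma of Chen & Moitra (2019).

**Lemma 3.** *If $f$ is a real linear combination of $\ell$ product distributions on at most $N$ bits, then $\|f\|_1\le(2N+1)^{\ell-1}\max_{|S|<\ell}|\hat f(S)|$.*

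*Proof.* The case $\ell=1$ is immediate. Let $f=\sum_{z=1}^\ell c_zP(\cdot\mid z)$, and let $f_i$ be its marginal on bits $i,i+1,\dots$. Then
$$f_i(b,y)=P(X_i=b\mid 1)f_{i+1}(y)+\tfrac12(-1)^bh_i(y),$$
where
$$h_i=\sum_{z\ge2}c_z(\mu_i(z)-\mu_i(1))P(\mathbf X_{>i}=\cdot\mid z).$$
Therefore $\|f\|_1\le|\hat f(\emptyset)|+\sum_i\|h_i\|_1$. Each $h_i$ has $\ell-1$ components, and $\hat h_i(S)=\hat f(S\cup\{i\})-\mu_i(1)\hat f(S)$. Induction completes the proof. ∎

**Step 2: a stable recursion.** For $0\le t\le N$, let $H_t$ have rows $W_u\odot\mu_S$, indexed by $u$ and by $S\subseteq\{t+1,\dots,N\}$ with $|S|<\ell$. Pad it with zero rows to have $p=K(N+1)^{\ell-1}$ rows.

For a word $w$ in positions $s+1,\dots,t$, put $a(w)=(P(\mathbf X_{s+1:t}=w\mid z))_z$. For a prefix $y$ of length $t$, put $v(y)=H_ta(y)$. Its entries are
$$v(y)_{u,S}=\mathbb E_u\big[\mathbf 1\{\mathbf X_{1:t}=y\}\chi_S(\mathbf X)\big].$$

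Fix $s$ and $c\in\mathbb R^r$, and let $f_u=\sum_zW_{uz}c_zP(\mathbf X_{>s}=\cdot\mid z)$. Each combination $\sum_uF_{ju}f_u$ has at most $\ell$ components. Its moments of order below $\ell$ are bounded by $\|F\|\|H_sc\|$. Applying Lemma 3 and then $F^{-1}$ gives
$$\|f_u\|_1\le\sqrt K\,\Gamma(2N+1)^{\ell-1}\|H_sc\|.$$
The $(u,S)$ entry of $H_t(a(w)\odot c)$ is $\sum_{x_{>t}}f_u(w,x_{>t})\chi_S(x_{>t})$. Hence
$$\sum_w\|H_t(a(w)\odot c)\|\le\frac\Lambda p\|H_sc\|,\qquad \Lambda:=p^2\sqrt K\,\Gamma(2N+1)^{\ell-1}.\tag{2}$$

For a nonempty word, define $M_w=H_t\operatorname{diag}(a(w))H_s^+$. For the empty word, put $M_w=I$. Write $M_{t,b}$ for the single letter $b$ in position $t$.

By (2), $H_t\operatorname{diag}(a(w))$ vanishes on $\ker H_s$, so it equals $M_wH_s$. It follows that $M_w$ is the product of its single-letter matrices. Applying (2) to $c=H_s^+e_j$ and summing over $j\le p$, we obtain
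$$v(yb)=M_{t,b}v(y),\qquad\sum_{w\in\{0,1\}^{t-s}}\|M_w\|\le\Lambda,\tag{3}$$
where $y$ has length $t-1$. The algorithm will not estimate these matrices.

**Step 3: predicting one more bit.** Fix $n\le N$ and $\varepsilon_0\in(0,1)$. Let $q$ be any strictly positive distribution on $\{0,1\}^{n-1}$ whose successive conditional probabilities can be computed. We construct a predictor that either rejects $x\in\{0,1\}^{n-1}$ or returns $\hat v(x0)$ and $\hat v(x1)$, such that
$$q(\text{rejected})\le\varepsilon_0,\qquad\sum_{x\text{ accepted}}\sum_b\|\hat v(xb)-v(xb)\|\le\varepsilon_0.\tag{4}$$

Set
$$R=\frac{22np\Lambda}{\varepsilon_0},\qquad\lambda=\frac{\varepsilon_0}{5nR\Lambda^2},\qquad\eta=\frac\lambda{2\sqrt T},$$
where $T=O(np\log(np/\lambda))$ is the least positive integer with $2^T>(1+T/\lambda^2)^{np}$.

A *test at level $s$* is a function $g:\{0,1\}^{s-1}\to[-1,1]$. Define
$$v[g]=\sum_yg(y)v(y),\qquad v_b[g]=\sum_yg(y)v(yb)=M_{s,b}v[g].$$
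The entries of these vectors are expectations of bounded functions of the data. All vector estimates below have entries in $[-1,1]$ and Euclidean error at most $\eta$. Let $\hat v_0$ be such an estimate of $v(\emptyset)$.

For each $s\le n$, maintain matrices $A_s,B_{s,0},B_{s,1}$, initially $\lambda I_p,0,0$. *Adding* a test $g$ appends the estimates of $v[g],v_0[g],v_1[g]$ to them as columns. After at most $T$ additions,
$$\Sigma_s:=A_sA_s^\top\succeq\lambda^2I,$$
and $E_{s,b}:=B_{s,b}-M_{s,b}A_s$ satisfies
$$\|E_{s,b}\|\le\lambda\Lambda+2\eta\Lambda\sqrt T=2\lambda\Lambda.\tag{5}$$

Given $x$, compute the least-norm solution $\alpha=(\alpha_1,\dots,\alpha_n)$ of
$$A_1\alpha_1=\hat v_0,\qquad A_{s+1}\alpha_{s+1}-\frac{B_{s,x_s}\alpha_s}{q(x_s\mid x_{<s})}=0\quad(s<n).\tag{6}$$
This block triangular system has full row rank. Reject $x$ if $\|\alpha\|>R$. Otherwise return $\hat v(xb)=q(x)B_{n,b}\alpha_n$.

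**Step 4: accepted predictions are accurate.** For accepted $x$, put $x_n=b$, $d_0=\hat v_0$ and $d_s=q(x_{<s})B_{s,x_s}\alpha_s$. By (6), $d_{s-1}=q(x_{<s})A_s\alpha_s$, so
$$d_s-M_{s,x_s}d_{s-1}=q(x_{<s})E_{s,x_s}\alpha_s.$$
Telescoping and using (5),
$$\|\hat v(xb)-v(xb)\|\le\eta\|M_{x_{1:n}}\|+2\lambda\Lambda R\sum_{s=1}^nq(x_{<s})\|M_{x_{s+1:n}}\|.$$
By (3), the sum of the right side over all $x_{1:n}$ is at most $\eta\Lambda+4nR\Lambda^2\lambda\le\varepsilon_0$. This is the second inequality in (4).

**Step 5: frequent rejection supplies a new test.** Set $\omega(x)=\alpha/\|\alpha\|$ for rejected $x$, and $\omega(x)=0$ otherwise. Average its blocks over the future:
$$\bar\omega_s(y)=\mathbb E_q[\omega_s(x)\mid x_{<s}=y].$$
The *candidates* at level $s$ are:

- the $p$ coordinates of $y\mapsto\Sigma_s^{-1/2}A_s\bar\omega_s(y)$;
- for $s<n$ and $b\in\{0,1\}$, the first $p$ coordinates of $y\mapsto\bar\omega_{s+1}(yb)$.

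They take values in $[-1,1]$, since $\|\omega\|\le1$ and $\|\Sigma_s^{-1/2}A_s\|=1$. The *score* of a candidate $g$ is $\|\Sigma_s^{-1/2}v[g]\|=\|A_s^+v[g]\|$.

**Lemma 4.** *If $q(\text{rejected})\ge\varepsilon_0/2$, the largest score $\rho$ is at least $2$.*

*Proof.* A least-norm solution lies in the row space of its system. Hence there are vectors $c_s(x)\in\mathbb R^p$, taken to be zero for accepted $x$, such that
$$\omega_s=A_s^\top c_s-\frac{B_{s,x_s}^\top c_{s+1}}{q(x_s\mid x_{<s})}.\tag{7}$$
The last term is absent for $s=n$. Pairing (7) with $\alpha$ gives $\langle c_1,\hat v_0\rangle=\|\alpha\|>R$ for rejected $x$. Because of the initial columns, the first $p$ coordinates of $\omega_s$ equal $\lambda c_s$. In particular, $\|c_1\|\le1/\lambda$.

Define $\bar c_s(y)=\mathbb E_q[c_s\mid x_{<s}=y]$ and $\bar c_{n+1}=0$. Then
$$\langle\bar c_1,v(\emptyset)\rangle\ge R\varepsilon_0/2-\eta/\lambda\ge10np\Lambda.\tag{8}$$
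Averaging (7) cancels its denominators:
$$\bar\omega_s(y)=A_s^\top\bar c_s(y)-\sum_bB_{s,b}^\top\bar c_{s+1}(yb).$$
Pair this with $A_s^+v(y)$, using $A_sA_s^+=I$ and $B_{s,b}A_s^+v(y)=v(yb)+E_{s,b}A_s^+v(y)$. The sum over $s$ and $y$ telescopes to
$$\langle\bar c_1,v(\emptyset)\rangle=\sum_{s,y}\big\langle\bar\omega_s(y),A_s^+v(y)\big\rangle+\sum_{s,b,y}\big\langle\bar c_{s+1}(yb),E_{s,b}A_s^+v(y)\big\rangle.$$

At level $s$, the first sum equals $\sum_{j\le p}\langle e_j,\Sigma_s^{-1/2}v[g_j]\rangle$, where the $g_j$ are the candidates of the first kind. It is at most $p\rho$.

The second sum equals $\lambda^{-1}\sum_{b,j}\langle e_j,E_{s,b}A_s^+v[g_{j,b}]\rangle$, where the $g_{j,b}$ are the candidates of the second kind. By (5), it is at most $4p\Lambda\rho$.

Thus $\langle\bar c_1,v(\emptyset)\rangle\le5np\Lambda\rho$, and (8) gives $\rho\ge2$. ∎

In each round, estimate the rejection probability within $\varepsilon_0/4$ by sampling from $q$. Stop if the estimate is at most $3\varepsilon_0/4$. Otherwise estimate the vectors of all candidates, and add the one with the largest estimated score.

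That estimated score is at least $2-\eta/\lambda\ge1$, so the addition at least doubles $\det\Sigma_s$. After $T$ additions we would have $\operatorname{tr}\Sigma_s\le p(\lambda^2+T)$ for each $s$, and therefore
$$2^T\le\prod_s\det(\Sigma_s/\lambda^2)\le(1+T/\lambda^2)^{np}.$$
This contradicts the choice of $T$. The procedure thus stops within $T$ rounds, and (4) holds.

The estimates can be obtained from ordinary samples. Given $\mathbf X\sim P_u$, take $\mathbf X_{<s}$ and, for a candidate of the second kind, append $b$. Complete this prefix by sampling from $q$, and solve (6). The appropriate coordinate of $\Sigma_s^{-1/2}A_s\omega_s$ or $\omega_{s+1}$ lies in $[-1,1]$ and has conditional mean $g(\mathbf X_{<s})$ given $\mathbf X$. Multiplying it by $\chi_S(\mathbf X)$, and by an indicator of the value of $X_s$ where needed, gives an unbiased estimate of the required entry. With fresh samples in each round, Hoeffding's inequality gives all the stated accuracies at cost $\operatorname{poly}(N,p,\Lambda,1/\varepsilon_0,\log(1/\delta))$. Statistical queries of tolerance $\eta/\sqrt p$ also suffice.

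**Step 6: assembling the distribution.** Fix $u$ and put $\varepsilon_0=\varepsilon/(3N)$. Given a positive approximation $q$ on $n-1$ bits, construct the predictor (4).

Let $h_b(x)=\max\{\hat v(xb)_{u,\emptyset},0\}$, and extend $q$ by
$$q(b\mid x)=(1-\varepsilon_0)\frac{h_b(x)}{h_0(x)+h_1(x)}+\frac{\varepsilon_0}2 .$$
Use $q(b\mid x)=1/2$ if $x$ is rejected or the denominator vanishes. For accepted $x$ with $P_u(x)>0$, the triangle inequality gives
$$P_u(x)\,d_{\rm TV}\big(q(\cdot\mid x),P_u(\cdot\mid x)\big)\le\varepsilon_0P_u(x)+\sum_b|h_b(x)-P_u(xb)|.$$
By coupling, the extension increases the total variation error by at most
$$\sum_x\min\{q(x),P_u(x)\}\,d_{\rm TV}\big(q(\cdot\mid x),P_u(\cdot\mid x)\big)\le3\varepsilon_0,$$
where we used (4). After $N$ extensions, the error is at most $\varepsilon$.

Finally, (6) uses only the earlier conditional probabilities along the same string. Computing these from left to right takes at most $N$ least-norm solves. Evaluation and sampling therefore have polynomial cost at every stage. ∎

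#### A.2.2 Proof of Lemma 2

Every nonzero affine function $f$ satisfies
$$\int_0^1|f|^{-1/2}\le3\max\{|f(0)|,|f(1)|\}^{-1/2}.$$
To see this, normalize so that $f(0)=1$ and $f(1)=b\in[-1,1]$. The integral is $2/(1+\sqrt b)$ for $b\ge0$, and $2(1+\sqrt{|b|})/(1+|b|)$ for $b<0$.

For fixed $c\ne0$, the quantity $\langle W_u,c\rangle$ is a multi-affine function of $(\gamma_{uj})_j$ with vertex values $c_z$. Integrate one variable at a time, each time passing to the endpoint belonging to a fixed vertex where $|c_z|$ is largest. This gives $\mathbb E|\langle W_u,c\rangle|^{-1/2}\le(3\phi)^D\|c\|_\infty^{-1/2}$. By Markov's inequality,
$$\Pr\big(|\langle W_u,c\rangle|\le w_0\|c\|_\infty\big)\le(3\phi)^D\sqrt{w_0}=\frac\delta{3Kr^2}.\tag{9}$$

Apply (9) to $c=e_z$ in every row, and to $c=e_z-e_{z'}$ in the first row.

Let $V$ be the design of the non-static bits, and let $V_0$ consist of its first $r_1=2^{D-D_0}$ rows. These rows are independent and also satisfy (9). For each of them, condition on the others and take $c$ to be a unit vector orthogonal to them. Outside the exceptional event, the row has distance at least $w_0/\sqrt{r_1}$ from their span.

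There are at most $3Kr^2$ exceptional events in total. Outside them, $V_0$ is invertible. Since $\|V_0^{-1}\|_F^2$ is the sum of the inverse squared distances, $\|V_0^{-1}\|\le r/w_0$. Now apply the second case of Lemma 1. ∎

#### A.2.3 Proof of Theorem 2

The matrix $FW$ has no zero column, so $r\le K\ell$. Put $\zeta=\kappa/N$. Apply Assumption 4 to $e_z-e_{z'}$, and bound the distance between two products by the sum of the distances between their factors. This gives:

(∗) Outside any set of at most $\ell$ observations, each pair $z\ne z'$ has an observation $i$ with $|\mu_i(z)-\mu_i(z')|\ge\zeta$.

Below, $\Theta$ denotes quantities bounded by $(2N/\kappa)^{O(\ell)}\operatorname{poly}(K,\Gamma,1/w_0,1/\delta)$. For a set $J$ of observations, let $U_J$ be the matrix with columns $W_u\odot\mu_L$, indexed by $u$ and $L\subseteq J$.

**Step 1: isolating a state.** Scale $F$ so that $\|F\|=1$, and fix $z$. Some row $f$ of $FW$ has $|f_z|\ge w_0/(\Gamma\sqrt K)$. Using (∗), choose distinct observations $i(z')$ that separate $z$ from the other states $z'$ in the support of $f$. Pad them to a set $S$ of size $\ell-1$.

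Multiplying $f$ entrywise by all the vectors $\mu_{i(z')}-\mu_{i(z')}(z')\mathbf 1$ leaves only its $z$ coordinate. Expanding this product shows that
$$U_S\alpha=e_z\quad\text{for some }\alpha\text{ with }\|\alpha\|^2\le R:=K\Gamma^2w_0^{-2}(2/\zeta)^{2\ell}.\tag{10}$$
By (∗), any one member of this $S$ can be replaced by an observation outside $S$ while preserving (10).

**Step 2: an observable quadratic form.** For $|J|=\ell$ and a value $y$ of $\mathbf X_{-J}$, let
$$v(y)=U_J^\top\big(P(y\mid z)\big)_z,\qquad s(y)=\sum_uP_u(y),\qquad C_J=\sum_y\frac{v(y)v(y)^\top}{s(y)}.$$
Here $v(y)_{u,L}=\sum_{x_J}P_u(x_J,y)\chi_L(x_J)$, so $|v(y)_{u,L}|\le s(y)$. Terms with $s(y)=0$ are omitted.

On the convex cone $|a|,|b|\le s$, the partial derivatives of $ab/s$ are bounded by one. Replacing each $P_u$ by the output of Theorem 1 therefore changes an entry of $C_J$ by at most $3\sum_u\|\hat P_u-P_u\|_1$. The resulting entry is $K$ times the expectation of a computable function, bounded by one, under $K^{-1}\sum_u\hat P_u$. Hence $C_J$ can be estimated at a cost of $\Theta$ times a polynomial in the inverse error.

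Cauchy–Schwarz and Assumption 4 give $\alpha^\top C_J\alpha\ge\kappa^2\|U_J\alpha\|^2/K$ for all $\alpha$. Applying this on the left and on the right of any square matrix $\Delta$ of the same size as $C_J$,
$$\|U_J\Delta U_J^\top\|_F^2\le\frac{K^2}{\kappa^4}\|C_J^{1/2}\Delta C_J^{1/2}\|_F^2\le\frac{K^2}{\kappa^4}\|\Delta\|_F\|C_J\Delta C_J\|_F.\tag{11}$$
Conversely, $U_J\Delta U_J^\top=0$ implies $C_J\Delta C_J=0$.

**Step 3: a convex program.** We replace $\alpha\alpha^\top$ by a matrix variable, a linearization used for tensor decomposition by De Lathauwer (2006). Fix $S$ of size $\ell-1$. For $Q\succeq0$, put
$$\Pi=U_SQU_S^\top,\qquad\Delta(Q)=\begin{pmatrix}0&-Q\\Q&0\end{pmatrix}.$$
For $i\notin S$ and $J=S\cup\{i\}$, order the columns so that $U_J=[U_S,\operatorname{diag}(\mu_i)U_S]$. Then
$$\big(U_J\Delta(Q)U_J^\top\big)_{zz'}=(\mu_i(z)-\mu_i(z'))\,\Pi_{zz'}.\tag{12}$$
The vectors $m_0=U_S^\top\mathbf 1$ and $m_i=U_S^\top\mu_i$, for $i\notin S$, consist of moments of the data.

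Draw $\xi$ uniformly from $[-1,1]^N$, and let $h=\sum_{i\notin S}\xi_i\mu_i$. By (∗), two given entries of $h$ are within $g$ of each other with probability at most $g/\zeta$. Thus, with probability at least $1-\delta/2$, all gaps are at least $1/\Theta$ for every $S$.

Let $\eta\in(0,1)$ be small. For each $\theta$ on a grid of spacing at most $\sqrt\eta/2$ in $[-N,N]$, put $d=\sum_{i\notin S}\xi_im_i-\theta m_0$. Consider the convex function
$$\Psi(Q)=\max\Big\{\max_{i\notin S}\|C_{S\cup\{i\}}\Delta(Q)C_{S\cup\{i\}}\|_F,\ \ |m_0^\top Qm_0-1|,\ \ d^\top Qd\Big\}$$
on the set $\{Q\succeq0:\operatorname{tr}Q\le R\}$.

Estimate the coefficients accurately enough that $\Psi(Q)$ and every $m_i^\top Qm_0$ have error at most $\eta/4$ throughout this set. Entrywise accuracy $\eta/\Theta$ suffices. Minimize the estimated $\Psi$ within $\eta/2$ by semidefinite programming. If the value found is at most $\eta$, store a *record* consisting of $S$ and the estimates of $m_i^\top Qm_0$ for $i\notin S$.

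*Every record describes a true state.* Its matrix $Q$ satisfies $\Psi(Q)\le2\eta$. By (11), (12) and (∗), the off-diagonal entries of $\Pi$ are at most $\Theta\sqrt\eta$ in absolute value. Since $m_0^\top Qm_0=\mathbf 1^\top\Pi\mathbf 1$ and $d^\top Qd=(h-\theta\mathbf 1)^\top\Pi(h-\theta\mathbf 1)$, we get
$$\Big|\sum_z\Pi_{zz}-1\Big|\le\Theta\sqrt\eta,\qquad\sum_z\Pi_{zz}(h(z)-\theta)^2\le\Theta\sqrt\eta.$$
The diagonal of $\Pi$ is nonnegative, and the entries of $h$ are separated. Hence $\Pi$ is within $\Theta\sqrt\eta$ of $e_ze_z^\top$, where $h(z)$ is the entry nearest to $\theta$. As $m_i^\top Qm_0=\mu_i^\top\Pi\mathbf 1$, the record estimates $(\mu_i(z))_{i\notin S}$ within $\varepsilon_1:=\Theta\sqrt\eta$.

*Every pair $(S,z)$ satisfying (10) produces a record.* Take $Q=\alpha\alpha^\top$ and the grid point nearest to $h(z)$. Then $\Psi(Q)\le\eta/4$, so a record is stored. It describes $z$ once the grid spacing is below half the smallest gap.

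**Step 4: merging records.** Choose $\eta$ so that $\varepsilon_1<\zeta/4$. By (∗), two records with $|S\cup S'|\le\ell$ describe the same state exactly when they agree within $\zeta/2$ outside $S\cup S'$.

Fill in the missing coordinates of each record from such matching records, and discard any record that stays incomplete. The replacement property in Step 1 ensures that every state has a complete record. Removing duplicates by the same comparison gives $r$ and the whole mechanism within $\varepsilon_1$. Clip the estimates to $[-1,1]$.

**Step 5: the design.** Let $\hat a(x)\in\mathbb R^r$ list the estimated component probabilities of $x$. Each component has $\ell_1$ error at most $N\varepsilon_1$. Put $\varphi=\hat a/\|\hat a\|_1$, with $\varphi=0$ where $\hat a=0$. The matrix $C=\sum_x\varphi(x)\hat a(x)^\top$ can be estimated by simulation.

For $\varepsilon_1\le\kappa/(2N\sqrt r)$, Cauchy–Schwarz and Assumption 4 give $C\succeq\kappa^2I/(4r)$. Also $\|\mathbb E_u\varphi-CW_u^\top\|\le N\varepsilon_1$. Estimating $C$ and $\mathbb E_u\varphi$ and solving the linear system therefore recovers $W_u$ within $\Theta\varepsilon_1$. Taking $\eta=(\varepsilon/\Theta)^2$ finishes the proof. ∎

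#### A.2.4 Proof of Theorem 3

Draw $\xi$ uniformly from $[-1,1]^K$. By independence of the bits,
$$L(z):=\sum_u\xi_u\log W_{uz}=L_0+\sum_j\vartheta_jz_j$$
for some $L_0$ and $\vartheta_j$. Any two columns of $\log W$ differ by at least $w_0$ in some entry. So, with probability at least $1-\delta/2$, the values of $L$ are separated by $g=\delta w_0/r^2$. Theorem 2 lets us estimate all of them with error below $g/8$.

After flipping and permuting the bits, $0<\vartheta_1<\dots<\vartheta_D$. The two smallest values belong to the states $0$ and $e_1$.

We now pair each state with its neighbor in the first coordinate. The smallest unpaired state $z$ must have $z_1=0$. Its neighbor is the unique state whose estimate is within $g/2$ of $\hat L(z)+\hat L(e_1)-\hat L(0)$, because this comparison involves four errors, each below $g/8$. Repeating this determines the first bit of every state.

Recurse on the states with $z_1=0$, and copy their remaining bits to their neighbors. ∎

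#### A.2.5 Proof of Theorem 4

**Step 1: parities from equal weights.** A *gadget* consists of a group $G=\mathbb Z_2^h$ and functions $\nu_1,\dots,\nu_k:G\to[-1,1]$. We require that $\prod_{i\in S}\nu_i$ have average zero for $\emptyset\ne S\subsetneq[k]$, and average $\beta>0$ for $S=[k]$.

In case 1, let $G$ be the group of even-weight vectors in $\mathbb Z_2^k$, and let $\nu_i(g)=(-1)^{g_i}$. Then $|G|=2^{k-1}$ and $\beta=1$.

In case 2, we use an equal-weight variant of the moment-matching construction of Chen & Moitra (2019). Since $k$ is a power of two, we can identify $[k]^2$ with such a group $G$. Put
$$\nu_i(j,m)=c\,m\,(1+\lambda_m\mathbf 1\{i=j\}).$$
For $|S|=s$, the sum of $\prod_{i\in S}\nu_i$ over $G$ is $c^s\sum_{m=1}^km^s(k+s\lambda_m)$. The matrix $(sm^s)_{s,m\in[k]}$ is a scaled Vandermonde matrix and is invertible. We can therefore choose the $\lambda_m$ so that the last sum equals $0$ for $1\le s<k$ and $1$ for $s=k$. Take $c>0$ small enough that all $|\nu_i|\le1$. Then $\beta=\beta_k:=c^k/k^2$.

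In both cases, $d:=Kk(|G|-1)<r/2$.

**Step 2: transferring the gadget to any design.** The argument is in the spirit of necklace splitting (Alon, 1987), with extra constraints imposed as in Blagojević et al. (2014).

On $G^{*r}$, put $t_z=\theta_z/\max_{z'}\theta_{z'}$. For each domain $u$, each $s\in[k]$ and each nontrivial character $\psi$, consider
$$\sum_zW_{uz}t_z^s\,\psi(g_z).\tag{13}$$
These are $d$ continuous functions, each transforming by a nontrivial character.

Let $\theta_{(1)}\ge\dots\ge\theta_{(r)}$ be the sorted coordinates, and fix a nontrivial character $\psi_0$. For $j=1,\dots,r-d-1$, consider also
$$(\theta_{(j)}-\theta_{(j+1)})\,\psi_0(g_{z(j)}),\tag{14}$$
where $z(j)$ is the least index among the $j$ largest coordinates. The value is zero when the gap vanishes. Where the gap is positive, $z(j)$ and $g_{z(j)}$ are locally constant. So these functions are continuous, and they transform by $\psi_0$.

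By the Fact in A.1, the $r-1$ functions (13) and (14) have a common zero. At this zero, (14) gives $t_z=1$ for at least $r-d>r/2$ states. By (13) and Fourier inversion, the quantity $\sum_{z:\,g_z=g}W_{uz}t_z^s$ does not depend on $g$.

Define $\mu_i(z)=t_z\nu_i(g_z)$ for $i\le k$. For nonempty $S\subseteq[k]$,
$$\mathbb E_u\chi_S=\Big(\sum_zW_{uz}t_z^{|S|}\Big)\cdot\frac1{|G|}\sum_{g\in G}\prod_{i\in S}\nu_i(g).$$
This vanishes unless $S=[k]$. For $S=[k]$, call its value $\rho_u$. Then $0\le\rho_u\le1$, and $\rho_{u^*}\ge\beta\,b(W)$ for some domain $u^*$.

**Step 3: hiding the parity.** Place these $k$ observations in positions $S\subseteq[N]$, and make all other observations independent fair bits. The resulting mechanism has
$$P_u^S(x)=2^{-N}\big(1+\rho_u\chi_S(x)\big)\quad\text{in every domain }u.$$

We finish with the argument of Blum et al. (1994). Let the oracle return the expectation under the uniform distribution whenever that answer is valid. Fix the algorithm's randomness, and consider its run when all answers are of this kind.

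By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ sets $S$. Hence the run, and its output, are the same for all but $n_q/\tau^2$ sets. For $S\ne S'$,
$$d_{\rm TV}(P_{u^*}^S,P_{u^*}^{S'})=\rho_{u^*}/2>2\varepsilon,$$
so this output is correct for at most one set.

Averaging over the algorithm's randomness and a uniformly random $S$, the success probability is at most $(1+n_q/\tau^2)/\binom Nk$. Since it is at least $1/2$, the cost is at least $\frac12\binom Nk-1$. ∎
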